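\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bt}{\bm\theta}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bph}{\bm\phi}
\newcommand{\bq}{\bm q}
\newcommand{\bp}{\bm p}
\newcommand{\PP}{\mathbb{P}_{\bm\theta}}
\newcommand{\EE}{\mathbb{E}_{\bm\theta}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality in Sequential Controlled Sensing with Composite Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential testing of several composite hypotheses is studied, with each control giving access to a single-parameter exponential family. Deshmukh, Bhashyam and Veeravalli gave a policy for this problem, with guarantees on its error probability and on the asymptotic optimality of its delay. We give a short, self-contained proof of these guarantees under weaker assumptions. The error bound comes from integrating a Chernoff bound over its level. The almost-sure and expected delay bounds both come from one pathwise inequality. One correction is necessary: with the printed additive constant in the threshold, the error guarantee holds at all levels exactly when there are at most 443 controls. The constant 3 works for any number of controls, and the delay bounds hold for every constant.
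\end{abstract}

\section{Introduction}
In controlled sensing, an observer decides before each measurement which of several experiments to perform. The choice leaves the state of nature unchanged and affects only how informative the measurement is. Locating an anomalous data stream and finding the best arm of a bandit are two standard examples.

Deshmukh, Bhashyam and Veeravalli \cite{dbv} studied the case of finitely many composite hypotheses and exponential family observations. Their main result, Theorems 1--3 of \cite{dbv}, says that a track-and-stop policy respects a prescribed error probability $\alpha$, and that its delay is optimal to first order as $\alpha\to0$. We give a simpler proof for the same policy. Its probabilistic tools are the fact that a likelihood ratio has mean one, Markov's inequality, Fatou's lemma and Tonelli's theorem.

\subsection{Related Work}
The subject began with Chernoff \cite{chernoff}. Albert \cite{albert} treated infinite parameter sets, and Nitinawarat et al.\ \cite{nav} treated several simple hypotheses. Garivier and Kaufmann \cite{gk} introduced track-and-stop for best arm identification. The analysis in \cite{dbv} follows theirs. It shows that the optimal sampling proportions, assumed unique, are continuous in the parameter, deduces that the empirical proportions converge, and then argues separately for the almost-sure and the expected delay. Degenne and Serr\'e \cite{ds} recently determined the optimal rate in much more general models, using an algorithm of their own.

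We next describe the closest work on the delay. Degenne and Koolen \cite{dk} removed the uniqueness assumption. They proved joint continuity of the information function with a variant of Berge's maximum theorem, and then used upper hemicontinuity and convexity of the set of optimal proportions. Poiani et al.\ \cite{pbc}, building on \cite{dkm}, avoided convergence of the proportions by adding up the information collected in each round. They assume sub-Gaussian families and bounded parameters. We borrow their summation idea. In place of their assumptions we use the continuity statement of \cite{dk}, for which we give a direct proof of a few lines. Bounding the delay through an integrable random time is also a known device; see \cite{qkr} and \cite[Ch.~33]{ls}.

The error probability depends on a deviation inequality for a sum of empirical divergences. Magureanu et al.\ \cite{mcp} proved one by peeling the sample sizes and applying a multivariate stochastic ordering, and \cite{dbv} adapts that proof. Kaufmann and Koolen \cite{kk} obtained time-uniform bounds, with better dependence on time than is needed here. They dominate a fractional power of the maximized likelihood ratio by a mixture martingale with a hierarchical prior. We also use a fractional power, together with the classical reduction of the maximum to two fixed alternatives (see, e.g., \cite{gc}). A single integral then replaces the peeling, the stochastic ordering and the construction of a prior. We have not seen this step elsewhere.

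\subsection{Paper Outline}
Section \ref{sec:model} fixes the model and Section \ref{sec:lb} recalls the lower bound. The theorems are stated in Section \ref{sec:overview} and the policy is described in Section \ref{sec:policy}. Section \ref{sec:num} evaluates the threshold constant of \cite{dbv}. Appendices \ref{app:A}--\ref{app:C} contain the remaining proofs. References to \cite{dbv} are to the 2019 arXiv text.

\section{Problem Model}\label{sec:model}
\subsection{Single parameter exponential family}
Let $\mathcal U=\{1,\dots,K\}$ be the set of controls. Under the state of nature $\bt\in\Omega=\Psi_1\times\dots\times\Psi_K$, control $u$ produces an observation with density
\[
p(y;\bt,u)=h_u(y)\exp[\theta_uT_u(y)-A_u(\theta_u)].
\]
As usual, $\Psi_u$ is an open interval and $T_u$ is not almost surely constant. The mean map $\dot A_u$ is then an increasing homeomorphism from $\Psi_u$ onto an open interval. The KL-divergence under control $u$ is
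\begin{equation}\label{eq:kl}
D_u(\bt\|\bl)=A_u(\lambda_u)-A_u(\theta_u)-\dot A_u(\theta_u)(\lambda_u-\theta_u).
\end{equation}
It is jointly continuous, convex in $\lambda_u$, and positive unless $\lambda_u=\theta_u$.

\subsection{Problem setup}
The hypotheses are nonempty sets $\Theta_1,\dots,\Theta_M\subset\Omega$, with $M\ge2$. Put $\Lambda_m=\bigcup_{j\ne m}\Theta_j$. Let $\Delta$ denote the distance from a point to a set in a fixed norm $\|\cdot\|$. We assume only that
\begin{equation}\label{eq:sep}
\Delta(\bt,\Lambda_m)>0\qquad\text{for all $m$ and all }\bt\in\Theta_m .
\end{equation}
This follows from Assumptions 1 and 4 of \cite{dbv}. The convexity, relative openness and uniqueness assumptions made there are not needed. We write $g(\bt)=m$ when $\bt\in\Theta_m$.

At time $n$, a policy picks a control $U_n$ as a measurable function of the past and observes $Y_n$, whose conditional density is $p(\cdot\,;\bt,U_n)$. At a stopping time $\tau$ it announces a hypothesis $\hat m$.

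\begin{definition}
A policy is \emph{$\bar\alpha$-correct} if $\PP[\tau<\infty]=1$ and $\PP[\hat m\ne g(\bt)]\le\alpha$ for every $\bt\in\bigcup_m\Theta_m$.
\end{definition}

Let $N_u(n)$ count the times $k\le n$ with $U_k=u$, and let $S_u(n)$ be the sum of $T_u(Y_k)$ over those times. For the true parameter $\bt$ and $\lambda\in\Psi_u$, set
\[
L_u(n,\lambda)=\exp\bigl[(\lambda-\theta_u)S_u(n)-N_u(n)\bigl(A_u(\lambda)-A_u(\theta_u)\bigr)\bigr].
\]
Under any control law,
\begin{equation}\label{eq:one}
\EE\prod_{u\in V}L_u(n,\lambda_u)=1\qquad(V\subset\mathcal U,\ \lambda_u\in\Psi_u).
\end{equation}
Indeed, on setting $\lambda_u=\theta_u$ for $u\notin V$, the product becomes $\prod_{k\le n}p(Y_k;\bl,U_k)/p(Y_k;\bt,U_k)$. Each of these factors has conditional mean one given the past.

\section{Lower bound}\label{sec:lb}
Let $\mathcal P$ be the simplex of probability vectors on $\mathcal U$. Define
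\begin{equation}\label{eq:F}
F_m(\bph,\bq)=\inf_{\bl\in\Lambda_m}\sum_uq_uD_u(\bph\|\bl),\qquad
D^*(\bt)=\sup_{\bq\in\mathcal P}F_{g(\bt)}(\bt,\bq).
\end{equation}
For $\alpha<1/2$, the change of measure inequality \cite[Lemma 1]{kcg} shows that every $\bar\alpha$-correct policy satisfies
\[
\sum_u\EE[N_u(\tau)]\,D_u(\bt\|\bl)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\qquad(\bl\in\Lambda_{g(\bt)}).
\]
Taking the infimum over $\bl$ gives the known bound
\begin{equation}\label{eq:lb}
\liminf_{\alpha\to0}\frac{\EE[\tau]}{|\log\alpha|}\ge\frac1{D^*(\bt)}.
\end{equation}
It serves as the benchmark and is not used in our proofs. We need the following facts about $F_m$, proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:F}
The function $F_m$ is nonnegative and continuous on $\Omega\times\mathcal P$, and concave in $\bq$. For $\bt\in\Theta_m$, the supremum in \eqref{eq:F} is attained and $0<D^*(\bt)<\infty$.
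\end{proposition}

\section{Overview of results}\label{sec:overview}
The threshold of the policy contains an additive constant $C$, which we allow to be any real number. The value printed in \cite{dbv} is
\begin{equation}\label{eq:CK}
C_K=2K\sqrt{2\log\frac{2K}{e}+\frac1K\log\frac{2e^{K+1}}{K^K}}+\log\frac{2e^{K+1}}{K^K}.
\end{equation}

\begin{theorem}\label{thm:1}
The policy is $\bar\alpha$-correct for every $\alpha\in(0,1)$ if $C\ge3$, and also if $C=C_K$ and $K\le443$. For arbitrary $K$ and $C$, it is $\bar\alpha$-correct for all sufficiently small $\alpha$.
\end{theorem}

\begin{theorem}[Almost-sure upper bound]\label{thm:2}
For all $K$, $C$ and $\bt\in\bigcup_m\Theta_m$,
\[
\PP\Bigl[\limsup_{\alpha\to0}\frac{\tau}{|\log\alpha|}\le\frac1{D^*(\bt)}\Bigr]=1 .
\]
\end{theorem}

\begin{theorem}[Asymptotic optimality in expectation]\label{thm:3}
For all $K$, $C$ and $\bt\in\bigcup_m\Theta_m$,
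\[
\limsup_{\alpha\to0}\frac{\EE[\tau]}{|\log\alpha|}\le\frac1{D^*(\bt)} .
\]
\end{theorem}

Thus the policy attains \eqref{eq:lb}. Theorems \ref{thm:2} and \ref{thm:3} contain the theorems with the same numbers in \cite{dbv}. Theorem 1 of \cite{dbv} asserts correctness with $C=C_K$ for all $\alpha$ and all $K$. Section \ref{sec:num} gives a counterexample for every $K\ge444$, so Theorem \ref{thm:1} covers every $K$ for which that assertion is true.

\section{The policy}\label{sec:policy}
We recall the policy of \cite{dbv}. Its test statistics are
\[
Z_{i,j}(n)=\log\frac{\sup_{\bl\in\Theta_i}\prod_{k\le n}p(Y_k;\bl,U_k)}{\sup_{\bl\in\Theta_j}\prod_{k\le n}p(Y_k;\bl,U_k)},\qquad
Z_i(n)=\min_{j\ne i}Z_{i,j}(n),\qquad Z(n)=\max_iZ_i(n).
\]

\subsection{Stopping time}
Let $\ell_n=1+\log n$. The policy stops at $\tau=\inf\{n\ge1:Z(n)\ge\beta(n,\alpha)\}$, where $\beta(n,\alpha)=v(n)+w(\alpha)$ and
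\[
v(n)=C+\log(n\ell_n^{K+2})+\sqrt{4K\log(n\ell_n^{K+2})},\qquad
w(\alpha)=|\log\alpha|+\sqrt{4K|\log\alpha|}.
\]
The evidence that can build up against the true parameter is measured by
\[
G_u(n)=\sup_{\lambda\in\Psi_u}\log L_u(n,\lambda)\ge0,\qquad G(n)=\sum_uG_u(n).
\]
The following bound is proved in Appendix \ref{app:C}. It shows in particular that the suprema above are almost surely finite.

\begin{lemma}\label{lem:mom}
Under any control law, for all $n\ge1$, $V\subset\mathcal U$ and $z>1$,
\[
\EE\exp\Bigl[\Bigl(1-\frac1z\Bigr)\sum_{u\in V}G_u(n)\Bigr]\le\Bigl[1+2(z-1)\Bigl(1+\frac{\log n}{e}\Bigr)\Bigr]^{|V|}.
\]
\end{lemma}

For $\beta>K$, Markov's inequality with $z=\beta/K$ gives
\begin{equation}\label{eq:tail}
\PP[G(n)\ge\beta]\le\bigl[2(e+\log n)\beta/K\bigr]^Ke^{-\beta}.
\end{equation}

\subsection{Decision}
The announced hypothesis $\hat m$ is a maximizer of $i\mapsto Z_i(\tau)$.

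\subsection{Control Law}
The first $K$ steps use each control once, and we label the controls in that order. The maximum likelihood estimate $\bt^*(n)$ solves $\dot A_u(\theta^*_u(n))=S_u(n)/N_u(n)$ for all $u$. Let $\hat r(n)$ minimize $i\mapsto\Delta(\bt^*(n),\Theta_i)$, and take $\hat\bt(n)\in\Theta_{\hat r(n)}$ with
\begin{equation}\label{eq:proj}
\|\hat\bt(n)-\bt^*(n)\|\le\rho\,\Delta(\bt^*(n),\Theta_{\hat r(n)})+1/n ,
\end{equation}
where $\rho>1$ is fixed. The choice made in \cite{dbv} satisfies \eqref{eq:proj}; the extra $1/n$ ensures that a choice always exists. Let $\bq(n)$ be any maximizer of $F_{\hat r(n)}(\hat\bt(n),\cdot)$. When $\bt^*(n)$ does not exist, $\bq(n)\in\mathcal P$ may be arbitrary. All choices are understood to be measurable.

Put $\epsilon_n=\frac12(K^2+n)^{-1/2}$, and let $\bp(n)$ be an $L^\infty$-nearest point to $\bq(n)$ in $\{\bp\in\mathcal P:\min_up_u\ge\epsilon_n\}$. For $n\ge K$, the control $U_{n+1}$ minimizes the excess
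\[
E_u(n)=N_u(n)-\sum_{k\le n}p_u(k).
\]
This law does not involve $\alpha$. We let it run forever, so that the stopping times for all $\alpha$ are defined on one sample path. The next lemma is essentially \cite[Lemma 7]{gk}.

\begin{lemma}\label{lem:track}
For all $n$ and $u$, we have $N_u(n)\ge n\epsilon_n-K$ and $\bigl|N_u(n)-\sum_{k\le n}q_u(k)\bigr|\le K(1+\sqrt n)$.
\end{lemma}
\begin{proof}
The excesses sum to zero, and they are at most 1 for $n\le K$. Afterwards only a smallest excess, which is nonpositive, can increase, and it increases by at most 1. So all excesses stay at most 1, and therefore $|E_u(n)|\le K$. The first claim follows because $p_u(k)\ge\epsilon_n$ for $k\le n$. Comparing $\bp(k)$ with the feasible vector $(1-K\epsilon_k)\bq(k)+\epsilon_k\bm 1$ gives $\|\bp(k)-\bq(k)\|_\infty\le K\epsilon_k$. The second claim follows because $\sum_{k\le n}\epsilon_k\le\sqrt n$.
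\end{proof}

\section{Numerical results}\label{sec:num}
This section concerns only the particular constant \eqref{eq:CK}. With $R=\log(4K/e)+\log(2e)/K\ge1$, we have
\[
C_K/K=2\sqrt R+1+\log(2e)/K-\log K .
\]
This is decreasing in $K\ge1$, since the derivative of $2\sqrt R$ is at most $1/K$. Direct evaluation gives the following rounded values.
\[
\begin{array}{c|cccccc}
K&2&50&400&443&444&446\\\hline
C_K/K&3.929&1.285&0.06529&0.002869&0.001488&-0.001266
\end{array}
\]
By monotonicity,
\begin{equation}\label{eq:ranges}
C_K\ge3\ \ (K\le400),\qquad C_K\ge1\ \ (400\le K\le443),\qquad C_K<\log2\ \ (K\ge444).
\end{equation}

No constant $C<\log2$ gives correctness at all levels. To see this, take Bernoulli observations with $\Theta_1=\{\bm0\}$ and $\Theta_2=\{(\pm s,0,\dots,0)\}$, where $s>0$. This model satisfies all the assumptions of \cite{dbv}. Whatever the first observation is,
\[
Z(1)=Z_{2,1}(1)=\log\frac{2}{1+e^{-s}},\qquad\text{while}\qquad\beta(1,\alpha)=C+w(\alpha).
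\]
For large $s$ and $\alpha$ near 1, the policy stops at once and announces hypothesis 2. Under $\bt=\bm0$ it errs with probability one.

Forbidding a stop before time $K$ only postpones the failure. In the same example $Z(K)=Z(1)>0$, while for $C=C_K$ and any fixed $\alpha$ we have $\beta(K,\alpha)\sim-K\log K$ as $K\to\infty$. A term $2K\log(2K)$ appears to have been dropped in the Lambert function estimate behind \cite[Proposition 2]{dbv}. With that term restored, the constant exceeds 3 for every $K$ and Theorem \ref{thm:1} applies.

\appendices
\section{}\label{app:A}
\begin{proof}[Proof of Proposition \ref{prop:F}]
The function $F_m$ is an infimum of nonnegative continuous functions that are linear in $\bq$. It is therefore finite, nonnegative, upper semicontinuous, and concave in $\bq$.

For lower semicontinuity, fix $(\bt,\bq)\in\Omega\times\mathcal P$ and $\varepsilon\in(0,1)$. For $\bph$ near $\bt$, define $\bph'\in\Omega$ by
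\[
\dot A_u(\phi_u)=(1-\varepsilon)\dot A_u(\theta_u)+\varepsilon\dot A_u(\phi'_u)\qquad(u\in\mathcal U).
\]
Then $\bph'\to\bt$ as $\bph\to\bt$. By \eqref{eq:kl}, the quantity
\[
(1-\varepsilon)D_u(\bt\|\bl)+\varepsilon D_u(\bph'\|\bl)-D_u(\bph\|\bl)
\]
does not depend on $\bl$; this is the usual compensation identity for Bregman divergences. Its value at $\bl=\bt$ is at most $\varepsilon D_u(\bph'\|\bt)$, which is at most $\varepsilon$ for $\bph$ near $\bt$. For such $\bph$,
\[
D_u(\bph\|\bl)\ge(1-\varepsilon)D_u(\bt\|\bl)-\varepsilon\qquad\text{for all $u$ and all }\bl\in\Omega.
\]
Every $\bp\in\mathcal P$ near $\bq$ satisfies $p_u\ge(1-\varepsilon)q_u$ for all $u$. Hence $F_m(\bph,\bp)\ge(1-\varepsilon)^2F_m(\bt,\bq)-\varepsilon$ near $(\bt,\bq)$. This proves continuity, and the supremum is attained because $\mathcal P$ is compact.

Finally let $\bt\in\Theta_m$. By \eqref{eq:sep}, for some small $\xi>0$ every $\bl\in\Lambda_m$ has a coordinate with $|\lambda_u-\theta_u|\ge\xi$. By convexity, the divergence in that coordinate is at least the smaller of its two positive values at $\lambda_u=\theta_u\pm\xi$. So $F_m(\bt,\bq)>0$ for uniform $\bq$.
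\end{proof}

The next proposition substitutes the threshold into Lemma \ref{lem:mom}.

\begin{proposition}\label{prop:thr}
Let $Q(\alpha)=\sum_{n\ge1}\PP[G(n)\ge\beta(n,\alpha)]$.
\begin{enumerate}
\item[(a)] For any $C$, we have $Q(\alpha)=o(\alpha)$ as $\alpha\to0$, uniformly in $\bt$.
\item[(b)] If $C\ge0$, then $Q(\alpha)\le\alpha\bigl[2e^{-C}+6(0.99)^Ke^{-2C/3}\bigr]$ for all $\alpha\in(0,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Comparison with an integral gives $\sum_{n\ge2}1/(n\ell_n^2)\le1$.

(a) Put $t=\sqrt{\log(n\ell_n^{K+2})/K}+\sqrt{|\log\alpha|/K}$. For small $\alpha$ we have $1<\beta(n,\alpha)/K\le|C|+t^2+2t$ for all $n$. By \eqref{eq:tail}, the $n$th term of $Q(\alpha)$ is at most
\[
\frac{\alpha e^{-C}}{n\ell_n^2}\bigl[2e(|C|+t^2+2t)e^{-2t}\bigr]^K .
\]
As $\alpha\to0$, we have $t\to\infty$ uniformly in $n$, which proves (a).

(b) The term $n=1$ is at most $2e^{-C}\alpha$ by the two-sided Chernoff bound, that is, by \eqref{eq:cher} below with $V=\{1\}$ and $s_1=C+|\log\alpha|$.

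Fix $n\ge2$ and write $\ell=\ell_n$. Only the first $J=\min(n,K)$ controls contribute to $G(n)$. Define $a,b>0$, $t$ and $z$ by
\[
Ja^2=\log(n\ell^{J+2}),\qquad Jb^2=|\log\alpha|,\qquad t=a+b,\qquad z=t^2+2t .
\]
We claim that $a\ge1$. For $n\ge6$ this holds because $\ell>e$. For $2\le n\le5$ we have $\log\ell>1/2$ and $\ell\ge n/2$, so $Ja^2\ge\ell+J/2\ge J$. Consequently $t\ge1$ and $z\ge3$. Moreover,
\[
\beta(n,\alpha)\ge C+(K-J)\log\ell+J(a^2+b^2+2t)\qquad\text{and}\qquad a^2+b^2+2t\le z.
\]
It follows that
\[
(1-1/z)\,\beta(n,\alpha)\ge\tfrac23\bigl[C+(K-J)\log\ell\bigr]+J(a^2+b^2+2t-1).
\]
Apply Markov's inequality and Lemma \ref{lem:mom} with $V=\{1,\dots,J\}$. Since $\ell^{-2/3}\le0.99$, we obtain
\[
\PP[G(n)\ge\beta(n,\alpha)]\le\frac{\alpha e^{-2C/3}}{n\ell^2}\,(0.99)^{K-J}\Bigl[\frac{e+2(z-1)(e+\log n)}{\ell\,e^{2t}}\Bigr]^J .
\]
Both $e^{-2t}$ and $(t^2+2t-1)e^{-2t}$ decrease for $t\ge1$. So the bracket is at most its value at $t=1$, namely
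\[
r_n=\frac{5e+4\log n}{e^2(1+\log n)}.
\]
The sequence $r_n$ decreases, with $r_2<1.31$ and $r_7<0.99$. As $J\le n$, this gives $(r_n/0.99)^J\le(1.31/0.99)^6<6$ for all $n\ge2$. Summing over $n$ proves (b).
\end{proof}

\section{}\label{app:B}
Fix $\bt\in\Theta_m$, and write $F=F_m$ and $D^*=D^*(\bt)$. Finiteness of $\tau$ and both delay bounds follow from one inequality.

\begin{lemma}\label{lem:path}
For each $\varepsilon\in(0,D^*/5)$ there is a random variable $\sigma\ge0$ with $\EE[\sigma]<\infty$ such that, almost surely,
\begin{equation}\label{eq:path}
\tau\le1+\frac{w(\alpha)+\sigma D^*}{D^*-5\varepsilon}\qquad\text{for all }\alpha\in(0,1).
\end{equation}
\end{lemma}
\begin{proof}
By Proposition \ref{prop:F}, $F$ is uniformly continuous on compact sets. Choose $\delta>0$ so small that $2\delta<\Delta(\bt,\Lambda_m)$, the closed ball $B$ of radius $(2+\rho)\delta$ about $\bt$ lies in $\Omega$, and
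\begin{equation}\label{eq:uc}
\max_uD_u(\bph\|\bt)\le\varepsilon,\qquad|F(\bph,\bp)-F(\bt,\bq)|\le\varepsilon
\end{equation}
whenever $\bph\in B$ and $\bp,\bq\in\mathcal P$ satisfy $\|\bp-\bq\|_\infty\le\delta$. Choose $n_0\ge K$ such that $K(1+\sqrt n)\le\delta n$ and $v(n)\le\varepsilon n$ for all $n\ge n_0$.

\emph{The last bad time.} Call $n\ge K$ bad if $|S_u(n)/N_u(n)-\dot A_u(\theta_u)|>\eta$ for some $u$. Here $\eta>0$ is fixed so small that, at every other $n\ge K$, the estimate $\bt^*(n)$ exists and lies within $\delta$ of $\bt$. Let $\sigma$ be the supremum of $n_0$ and all bad times. By differentiability there is $\xi>0$ with
\[
A_u(\theta_u\pm\xi)-A_u(\theta_u)\mp\xi\dot A_u(\theta_u)\le\xi\eta/2\qquad(u\in\mathcal U).
\]
At a bad time, therefore, $L_u(n,\theta_u\pm\xi)\ge\exp[N_u(n)\xi\eta/2]$ for some $u$ and some sign. Lemma \ref{lem:track}, \eqref{eq:one} and Markov's inequality give
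\[
\PP[n\text{ is bad}]\le2K\exp[-(n\epsilon_n-K)\xi\eta/2].
\]
Since $n\epsilon_n\sim\sqrt n/2$, we get $\EE[\sigma]\le n_0+\sum_{n\ge K}n\,\PP[n\text{ is bad}]<\infty$.

\emph{Each later target is nearly optimal.} Let $k>\sigma$. Then $\Delta(\bt^*(k),\Theta_m)\le\delta<\Delta(\bt^*(k),\Lambda_m)$, so $\hat r(k)=m$. Also $\hat\bt(k)\in B$, by \eqref{eq:proj} and $1/k\le\delta$. Let $\bq^*$ maximize $F(\bt,\cdot)$. By \eqref{eq:uc} and the definition of $\bq(k)$,
\begin{equation}\label{eq:round}
F(\bt,\bq(k))\ge F(\hat\bt(k),\bq(k))-\varepsilon\ge F(\hat\bt(k),\bq^*)-\varepsilon\ge D^*-2\varepsilon .
\end{equation}

\emph{Summing over time.} Let $n>\sigma$ and $\bar\bq=\frac1n\sum_{k\le n}\bq(k)$. Lemma \ref{lem:track} gives $\|\bm N(n)/n-\bar\bq\|_\infty\le\delta$. Bound the numerator of each $Z_{m,j}(n)$ below by the likelihood at $\bt$. Using $S_u(n)=N_u(n)\dot A_u(\theta^*_u(n))$ and \eqref{eq:kl}, we find
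\begin{align*}
Z(n)&\ge\inf_{\bl\in\Lambda_m}\sum_uN_u(n)\bigl[D_u(\bt^*(n)\|\bl)-D_u(\bt^*(n)\|\bt)\bigr]\\
&\ge nF(\bt^*(n),\bm N(n)/n)-\varepsilon n\ \ge\ nF(\bt,\bar\bq)-2\varepsilon n&&\text{by \eqref{eq:uc}}\\
&\ge\sum_{k\le n}F(\bt,\bq(k))-2\varepsilon n&&\text{by concavity}\\
&\ge n(D^*-4\varepsilon)-\sigma D^*&&\text{by \eqref{eq:round} and }F\ge0 .
\end{align*}
Hence $Z(n)-\beta(n,\alpha)\ge n(D^*-5\varepsilon)-\sigma D^*-w(\alpha)$ for $n>\sigma$. The least integer $n$ for which the right side is nonnegative exceeds $\sigma$. The policy has therefore stopped by that time, which is \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Lemma \ref{lem:path} shows that $\tau<\infty$ almost surely. If the policy stops at time $n$ and announces $j\ne m$, then
\[
\beta(n,\alpha)\le Z_j(n)\le Z_{j,m}(n)\le G(n),
\]
because $\Theta_j\subset\Omega$ and $\bt\in\Theta_m$. So the error probability is at most $Q(\alpha)$. Proposition \ref{prop:thr}(a) gives the claim for small $\alpha$. The bracket in Proposition \ref{prop:thr}(b) is below $0.92$ when $C\ge3$, and below $0.8$ when $C\ge1$ and $K\ge400$. By \eqref{eq:ranges}, these two cases include $C=C_K$ for all $K\le443$.
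\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Divide \eqref{eq:path} by $|\log\alpha|$ and use $w(\alpha)\sim|\log\alpha|$. As $\sigma$ is almost surely finite, the upper limit is almost surely at most $1/(D^*-5\varepsilon)$. Let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Take expectations in \eqref{eq:path} and divide by $|\log\alpha|$. As $\EE[\sigma]<\infty$, the upper limit is at most $1/(D^*-5\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\section{}\label{app:C}
\begin{proof}[Proof of Lemma \ref{lem:mom}]
Fix $n$ and drop it from the notation. For $s>0$ put $X_u(s)=e^{N_us}\,\mathbf 1\{G_u>N_us\}$, which vanishes if $N_u=0$. We first prove the Chernoff bound
\begin{equation}\label{eq:cher}
\EE\prod_{u\in V}X_u(s_u)\le2^{|V|}\qquad(V\subset\mathcal U,\ s_u>0).
\end{equation}
For $\lambda\ne\theta_u$ let $c_u(\lambda)=[s_u+A_u(\lambda)-A_u(\theta_u)]/(\lambda-\theta_u)$, a deterministic number. When $N_u\ge1$, the inequality $L_u(\lambda)>e^{N_us_u}$ means
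\[
S_u/N_u>c_u(\lambda)\ \text{ if }\lambda>\theta_u,\qquad S_u/N_u<c_u(\lambda)\ \text{ if }\lambda<\theta_u.
\]
Choose a sequence $\lambda^+_{u,j}>\theta_u$ along which $c_u$ tends to its infimum over $\lambda>\theta_u$. Likewise choose $\lambda^-_{u,j}<\theta_u$ along which $c_u$ tends to its supremum over $\lambda<\theta_u$. If $G_u>N_us_u$, some $\lambda$ satisfies the displayed strict inequality, and then so do all late terms of one of the two sequences. So on every sample path, for all large $j$,
\[
\prod_{u\in V}X_u(s_u)\le\prod_{u\in V}\bigl[L_u(\lambda^+_{u,j})+L_u(\lambda^-_{u,j})\bigr].
\]
The right side has mean $2^{|V|}$ by \eqref{eq:one}, and Fatou's lemma gives \eqref{eq:cher}.

We now integrate over the level $s$. Put $\gamma=1-1/z$ and $f(s)=\max_{r\in[1,n]}re^{-rs}$. Then
\begin{equation}\label{eq:layer}
e^{\gamma G_u}=1+\int_0^\infty\gamma N_ue^{\gamma N_us}\,\mathbf 1\{G_u>N_us\}\,ds\le1+\int_0^\infty\gamma f(s/z)X_u(s)\,ds .
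\end{equation}
The function $f$ equals $ne^{-ns}$ on $(0,1/n]$, equals $1/(es)$ on $[1/n,1]$, and equals $e^{-s}$ on $[1,\infty)$. Hence
\[
I:=\int_0^\infty\gamma f(s/z)\,ds=(z-1)\Bigl(1+\frac{\log n}{e}\Bigr).
\]
Multiply \eqref{eq:layer} over $u\in V$ and expand the product. Tonelli's theorem and \eqref{eq:cher} give
\[
\EE\prod_{u\in V}e^{\gamma G_u}\le\sum_{W\subset V}(2I)^{|W|}=(1+2I)^{|V|}.\qedhere
\]
\end{proof}

\end{document}
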